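# Three Steps per Batch: Averaged SVRG Avoids All Spurious Minima of Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Chen and Wu (2022) observed that their stochastic variance-reduced gradient (SVRG) method for inductive matrix completion keeps moving where gradient descent stalls. They attributed this to random escape from saddle points. We ask whether their update can also reject spurious *local minima*, although every critical point is a fixed point of it. It can, and no randomness in the iteration is needed. Take three of their steps on each batch and average the results. With $n$ incoherent features and a number of samples nearly linear in $n$, this method converges locally to the ground truth, and from almost every initial point it avoids every spurious critical point. It uses no projection, incoherence penalty or special initialization. Three is the smallest number of steps that works: with one or two, some instances trap the method at every step size below the stability threshold of the ground truth.

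## 1 Introduction

Inductive matrix completion (IMC) recovers a rank-$r$ matrix of side length $d$ from a few entries and $n$ known features on each side (Jain and Dhillon, 2013; Xu et al., 2013). Nonconvex methods succeed with a number of samples nearly linear in $n$ when they use a spectral initialization and project onto incoherent factors (Zhang et al., 2018; Yang and Ma, 2026). Without these devices, the best global guarantee we know is that of Zilber and Nadler (2022): with order $n^2\log d$ samples, every non-optimal critical point is a strict saddle. For ordinary matrix completion, the landscape theorems of Ge et al. (2016, 2017) add a penalty on large rows, and the penalty-free analyses of Ma et al. (2018) and Ma and Fattahi (2024) follow trajectories from special initial points.

Yu, Chen and Wu (2022) applied the semi-stochastic gradient of Wang et al. (2017) to IMC. Their algorithm, LRSVRG-IMC, left plateaus on which gradient descent remained, and its projection was never active. Results on SVRG and strict saddles, such as Ge et al. (2019), do not say what happens if the plateau is a local minimum. There the gradient estimator vanishes and there is no negative curvature.

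We show that the split into batches can make all such points unstable. Our contributions are as follows.

1. With $n\cdot\mathrm{poly}(\mu_0,\mu_1,r,\kappa,\log d)$ samples and arbitrary incoherent features, three steps per batch followed by averaging avoid all spurious critical points from almost every initial point. For LRSVRG-IMC without projection, all these points are unstable in mean square (Theorem 1).
2. The reason is geometric: a spurious local minimum with bounded Hessian always has a single observed entry of large influence (Theorem 2).
3. Spurious minima can be as flat as the ground truth. No step size then lets gradient descent, or two steps per batch, reject them (Theorem 3).

Selection of minima by linear stability was studied by Wu et al. (2018). The averaging scheme comes from distributed optimization (Shamir et al., 2014; Konečný et al., 2016; Mitra et al., 2021), where instability of corrected local steps is seen as a drawback (Khandelwal et al., 2026). What we add is that in IMC this instability reaches every spurious critical point and spares the ground truth.

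## 2 SVRG-based Algorithm

### 2.1 Notations

Put $d=\max\{d_1,d_2\}$, $n=\max\{n_1,n_2\}$ and $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and operators. We identify a symmetric operator $H$ with the form $H[Y,Y']=\langle Y,HY'\rangle$. The letters $c,C$ denote positive constants. They are absolute, except in arguments local to one critical point.

### 2.2 Problem Setup

The feature matrices $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns, and their rows are $x_i^T$ and $y_j^T$. The unknown matrix is $X_LM^*X_R^T$. Here $M^*=\bar U\Sigma\bar V^T$ has singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa=\sigma_1/\sigma_r$. Set $U^*=\bar U\Sigma^{1/2}$, $V^*=\bar V\Sigma^{1/2}$ and $Z^*=[U^*;V^*]$.

*Property 1.* $\|x_i\|^2\le\mu_1n_1/d_1$ and $\|y_j\|^2\le\mu_1n_2/d_2$ for all $i,j$.

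*Property 2.* $\|\bar U^Tx_i\|^2\le\mu_0r/d_1$ and $\|\bar V^Ty_j\|^2\le\mu_0r/d_2$ for all $i,j$.

Each entry belongs to the observed set $\Omega$ independently with probability $p$, so the expected sample size is $w=pd_1d_2$. Each observed entry is then assigned independently and uniformly to one of $N$ batches $\Omega_1,\dots,\Omega_N$.

For $Y\in\mathbb R^{n_1\times n_2}$ and $e=(i,j)$, write $Y_e=x_i^TYy_j$. Then $\sum_eY_e^2=\|Y\|_F^2$. Define symmetric operators $\mathcal A,\mathcal A_t$ by
$$\|Y\|_\Omega^2=\langle Y,\mathcal AY\rangle=\frac1p\sum_{e\in\Omega}Y_e^2,\qquad \|Y\|_t^2=\langle Y,\mathcal A_tY\rangle=\frac Np\sum_{e\in\Omega_t}Y_e^2 .$$
For $Z=[U;V]\in\mathbb R^{(n_1+n_2)\times r}$, the objective is
$$F(Z)=\tfrac12\|UV^T-M^*\|_\Omega^2+\mathcal R(Z),\qquad \mathcal R(Z)=\tfrac18\|U^TU-V^TV\|_F^2 .$$
The semi-stochastic gradient at $Z$ with snapshot $\tilde Z$ is
$$g_t(Z;\tilde Z)=[WV;\,W^TU]+\nabla\mathcal R(Z),\qquad W=\mathcal A_t(UV^T-\tilde U\tilde V^T)+\mathcal A(\tilde U\tilde V^T-M^*).$$

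**Definition 1.** A critical point of $F$ is *spurious* if $UV^T\ne M^*$.

**Definition 2.** Let $J_e(Z)=[x_iy_j^TV;\;y_jx_i^TU]$ be the gradient of the prediction $f_e(Z)=(UV^T)_e$. The *influence* of $e$ at $Z$ is $p^{-1}\nabla^2F(Z)[J_e(Z),J_e(Z)]$.

**Definition 3.** Let $T_1,T_2,\dots$ be the Jacobians of successive random epochs at a critical point. The point is *unstable in mean square* if $\limsup_S(\mathbb E\|T_S\cdots T_1\|^2)^{1/S}>1$.

## 3 The Averaged Algorithm

Each algorithm below describes one epoch, which maps the snapshot $\tilde Z$ to the next snapshot.

> **Algorithm 1** (LRSVRG-IMC without projection)
>
> 1. Set $Z^0=\tilde Z$.
> 2. For $k=0,\dots,m-1$, draw $t_k$ uniformly from $[N]$ and set $Z^{k+1}=Z^k-\tau g_{t_k}(Z^k;\tilde Z)$.
> 3. Return $Z^{k'}$, with $k'$ uniform in $[m-1]$.

> **Algorithm 2** ($K$ steps per batch)
>
> 1. For every $t\in[N]$, set $Z_t^0=\tilde Z$.
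> 2. For $k=0,\dots,K-1$, set $Z_t^{k+1}=Z_t^k-\tau g_t(Z_t^k;\tilde Z)$.
> 3. Return $\frac1N\sum_tZ_t^K$.

An epoch of Algorithm 2 costs $O(K)$ passes over the data, and $K=1$ is gradient descent.

Near a critical point, an epoch is a gradient step preconditioned by an operator $P$. Let $H$ be the Hessian and $H_t$ the derivative of $g_t$ in its first argument. For $K=1,2,3$ respectively,
$$P=I,\qquad P=2I-\tau H,\qquad P=\frac1N\sum_t\bigl(3I-3\tau H_t+\tau^2H_t^2\bigr).\tag{1}$$
The split is therefore invisible until the third step. An entry has $N$ times more weight in its own batch than in $F$. Squaring and averaging leaves a net factor $N$, so one influential entry makes the third step overshoot. At the ground truth no entry is influential.

## 4 Evaluation

We compare the methods analytically on a synthetic instance. Let $q=n-2$ and $d_1=d_2=4qn$. Divide the rows, and likewise the columns, into two *large* groups $a,b$ of size $qn$ and $q$ *small* groups of size $2n$. The features are the normalized indicators of the groups. Let $M^*$ be diagonal, with entry $\kappa=10^5$ at $(a,a)$, entry $1$ at $(b,b)$, and zeros elsewhere. Then $r=\mu_0=\mu_1=2$.

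Suppose $Cn\log^{17}n\le w\le cn^2\log n$. With high probability there is a spurious local minimizer $\bar Z$ at which Theorems 1 and 3 give the following comparison. All rows use $\tau=1/(30\sigma_1)$ and $N$ of order $\log^{16}n$.

| Method | Near $Z^*$ | Near $\bar Z$ |
|---|---|---|
| Gradient descent | converges | trapped |
| Algorithm 2, $K=2$ | converges | trapped |
| Algorithm 1, $m=3$ | converges | unstable in mean square, but no positive Lyapunov exponent |
| Algorithm 2, $K=3$ | converges | spurious critical points attract only a null set |

## 5 Conclusions

Three variance-reduced steps per batch destabilize every spurious critical point of IMC at a sample size nearly linear in $n$. The result identifies which critical points can attract the iterates. It does not exclude divergence or oscillation from a distant start. It also requires batches of size at least of order $rn\log d$, larger than those of Yu, Chen and Wu. The powers of $r$, $\kappa$ and $\log d$ are large, and we have not optimized them.

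# Appendix

## Analysis of the Algorithms

*Theorem 1 (No spurious attractors).* There are absolute constants $C_1,C_2$ for which the following holds. Assume Properties 1 and 2. Let $m\ge3$ and $0<\tau\le1/(10m\sigma_1)$, and put
$$L=3/\tau,\qquad h=r+\log d,\qquad \Gamma=C_1\mu_1\,(Lh\log d/\sigma_r)^2 .$$
Suppose that
$$N\ge9m\Gamma^4,\qquad w\ge C_2N\mu_0\mu_1rn\log d .$$
Then, with probability at least $1-1/d$ over $\Omega$ and its split:

**(a)** From a neighborhood of $Z^*$, Algorithm 2 with $K\le3$ and every realization of Algorithm 1 converge linearly to a point with $UV^T=M^*$.

**(b)** For Algorithm 2 with $K=3$, the set of initial points whose snapshots converge to a spurious critical point has Lebesgue measure zero.

**(c)** For Algorithm 1, every spurious critical point is unstable in mean square.

With $m=3$ and $\tau=1/(30\sigma_1)$, the required sample size is $O(\mu_0\mu_1^5\kappa^8rh^8\,n\log^9d)$. Ordinary matrix completion is the case of identity features.

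The first inner step is a gradient step, so a common limit of all inner iterates must be critical. By (b), for almost every initial point such a limit recovers $M^*$.

*Theorem 2 (One influential entry).* On the event of Theorem 1, every spurious critical point with $0\preceq\nabla^2F\preceq LI$ has an observed entry of influence greater than $(L/\Gamma)^2$.

This threshold does not decrease with $w$. At $Z^*$, by contrast, every influence is $O(\mu_0\mu_1rn\sigma_1^2/w)$.

*Theorem 3 (Flat traps).* Take the instance of Section 4 with $Cn\log n\le w\le cn^2\log n$. With probability $1-o(1)$ as $n\to\infty$, there is a spurious local minimizer $\bar Z$ with $\|\nabla^2F(\bar Z)\|\le\|\nabla^2F(Z^*)\|$. Moreover:

**(a)** For every $0<\tau<2/\|\nabla^2F(Z^*)\|$, Algorithm 2 with $K\in\{1,2\}$ converges to a spurious critical point from a whole neighborhood of $\bar Z$.

**(b)** If the hypotheses of Theorem 1 also hold, Algorithm 1 satisfies $\mathbb E\|T_S\cdots T_1\|=O(S)$ at $\bar Z$.

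Part (a) shows that three steps are necessary. Part (b), with Markov's inequality and the Borel–Cantelli lemma, shows that Theorem 1(c) cannot be strengthened to almost sure exponential growth. This is why we average the batches instead of drawing them.

## A Detailed proofs

We first record some facts about the Hessian. At a critical point, $D=U^TU-V^TV$ satisfies
$$0=\langle D,\;U^T\nabla_UF-(\nabla_VF)^TV\rangle=\tfrac12(\|UD\|_F^2+\|VD\|_F^2).$$
Hence $D^2=0$, and so $D=0$. With $R=\mathcal A(UV^T-M^*)$, the Hessian is therefore
$$H[\dot Z,\dot Z]=G[\dot Z,\dot Z]+Q[\dot Z,\dot Z]+2\langle R,\dot U\dot V^T\rangle,\tag{2}$$
where
$$G[\dot Z,\dot Z]=\|\dot UV^T+U\dot V^T\|_\Omega^2=\frac1p\sum_{e\in\Omega}\langle J_e(Z),\dot Z\rangle^2,$$
$$Q[\dot Z,\dot Z]=\tfrac14\|\dot U^TU+U^T\dot U-\dot V^TV-V^T\dot V\|_F^2 .$$
Define $G_t$ like $G$, using $\|\cdot\|_t$. Differentiating $g_t$ gives $H_t=G_t+H-G$, and the average of the $H_t$ is $H$.

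If $0\preceq H\preceq LI$, then
$$G+Q\preceq2LI,\qquad\|R\|\le L,\qquad\|U\|^2=\|V\|^2\le L.\tag{3}$$
For the first bound, $G+Q$ is positive semidefinite and has the same two diagonal blocks as $H$. For the second, the last form in (2) is at most $H$ and has largest eigenvalue $\|R\|$. For the third, test $H$ on $[Uvv^T;0]$, with $v$ a top right singular vector of $U$.

Let $\mathbb T=\{\dot UV^{*T}+U^*\dot V^T\}$ be the tangent space at $M^*$. The projection of $x_iy_j^T$ onto $\mathbb T$ has squared norm at most $2\mu_0\mu_1rn/(d_1d_2)$, and each batch is a Bernoulli sample of rate $p/N$. Under the hypotheses of Theorem 1, the matrix Chernoff inequality (Tropp, 2012) and a union bound give, with probability at least $1-d^{-2}$,
$$0.99\|Y\|_F^2\le\|Y\|_t^2\le1.01\|Y\|_F^2\qquad(Y\in\mathbb T,\ t\in[N]).\tag{4}$$
Averaging over $t$ gives the same bounds for $\|Y\|_\Omega^2$.

### A.1 Proof of Theorem 1

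We use Theorem 2 and three lemmas, which are proved in A.2.

**Lemma 1 (Linearization).** As $Z$ tends to a critical point, every epoch map satisfies
$$\Phi(Z)=Z-\tau P\nabla F(Z)+o(\|\nabla F(Z)\|_F).$$
Its Jacobian there is $I-\tau PH$. For Algorithm 2, $P$ is given by (1). For Algorithm 1, $P=P_{k'}$, where $P_0=0$ and $P_{k+1}=I+(I-\tau H_{t_k})P_k$.

**Lemma 2 (Capture).** Let $\bar Z$ be a local minimizer at which every possible $P$ satisfies
$$\langle g,Pg\rangle>\tfrac\tau2H[Pg,Pg]\qquad(g\ne0).\tag{5}$$
Then snapshots started close enough to $\bar Z$ stay close to it and converge to a critical point of value $F(\bar Z)$. Each epoch decreases $F$ by at least $c\|\nabla F\|_F^2$. Condition (5) holds for epochs of at most $m$ steps whenever $\tau\|H_t\|\le1/(2m)$ for all $t$.

**Lemma 3 (Stability bounds influence).** Consider a critical point. Suppose that the Jacobian of Algorithm 2 with $K=3$ has spectral radius at most one there, or that Algorithm 1 is not unstable in mean square there. Then $0\preceq H\preceq LI$, and every observed entry has influence at most $3L^2\sqrt{m/N}$.

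*Proof of Theorem 1.* **(a)** At $Z^*$ we have $R=0$. Also $G_t\preceq2.02\sigma_1I$ by (4), and $Q\preceq2\sigma_1I$. Thus $\|H_t\|\le5\sigma_1$ and Lemma 2 applies.

By (2) and (4), a vector in $\ker H$ satisfies $\dot UV^{*T}+U^*\dot V^T=0$, so it has the form $[U^*O;-V^*O^T]$. The vanishing of $Q$ then forces $O^T=-O$. After rotating $Z$ to be closest to $Z^*$, the difference $Z-Z^*$ is orthogonal to this kernel. Taylor expansion gives $\|\nabla F\|_F^2\ge cF$ and $F\ge c\|UV^T-M^*\|_F^2$ near $Z^*$. The convergence is therefore linear.

**(c)** Since $3L^2\sqrt{m/N}\le(L/\Gamma)^2$, Theorem 2 shows that neither hypothesis of Lemma 3 can hold at a spurious critical point. This proves (c).

**(b)** By the same reasoning, the Jacobian $T$ of Algorithm 2 has spectral radius above one at every spurious critical point. We finish with the stable-manifold argument of Lee et al. (2016), in a form that does not need an invertible map.

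Since $P\succ0$, the operator $T$ is self-adjoint for the inner product $\langle\cdot,P^{-1}\cdot\rangle$. Use the associated norm, and write $z=z_u+z_c$ according to the eigenvalues of modulus $>1$ and $\le1$. Choose a ball around the critical point on which $\Phi-T$ has a sufficiently small Lipschitz constant.

Suppose two distinct orbits remain in this ball and their difference satisfies $\|z_u\|\ge\|z_c\|$. That inequality then persists and $\|z_u\|$ grows geometrically, which is impossible. So the points whose orbits remain in the ball lie on a Lipschitz graph over the $z_c$-subspace, and they form a null set.

Countably many such balls cover all spurious critical points. The map $\Phi$ is polynomial, and $\det D\Phi(Z^*)\ne0$ because $\|\tau PH\|\le3\cdot\frac16$ there. Hence $\Phi$ is a local diffeomorphism off a null set, and preimages of null sets are null. An orbit converging to a spurious critical point eventually remains in one of the balls, which proves (b). ∎

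### A.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* We have $g_t(\tilde Z;\tilde Z)=\nabla F(\tilde Z)$. Near the critical point, therefore,
$$g_t(Z;\tilde Z)=\nabla F(\tilde Z)+(H_t+o(1))(Z-\tilde Z).$$
Induction on $k$ gives $Z^k-\tilde Z=-\tau(P_k+o(1))\nabla F(\tilde Z)$. Holding $t$ fixed and averaging gives (1). ∎

*Proof of Lemma 2.* There are finitely many epoch maps. By Lemma 1 and (5), near $\bar Z$ each decreases $F$ by at least $c\|\nabla F\|_F^2$ and moves by at most $C\|\nabla F\|_F$.

We now follow Absil et al. (2005). The Łojasiewicz inequality gives $\|\nabla F\|_F\ge c(F-F(\bar Z))^{1-\alpha}$ near $\bar Z$, for some $\alpha\in(0,1)$. By concavity, each move is at most a constant times the decrease of $(F-F(\bar Z))^\alpha$. The total path length is thus at most $C(F(\tilde Z^0)-F(\bar Z))^\alpha$, so the orbit stays close and converges. Its limit is critical, and has value $F(\bar Z)$ by the same inequality.

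For the last assertion, $P_k$ is a sum of products of $j=0,\dots,k-1$ factors of the form $I-\tau H_t$. For $k\le m$ this gives
$$\|P_k-kI\|\le\sum_{j<k}\Bigl(\bigl(1+\tfrac1{2m}\bigr)^j-1\Bigr)\le k/3,\tag{6}$$
and the bound survives averaging. For a unit $g$, the left side of (5) is then at least $2k/3$ and the right side at most $4k/9$. ∎

*Proof of Lemma 3.* We first show that either hypothesis implies
$$0\preceq H\preceq LI,\qquad\|H^{1/2}H_tH^{1/2}\|\le\sqrt{mN}\,L^2\quad(t\in[N]).\tag{7}$$

Consider Algorithm 2. For real $x$ we have $3-3x+x^2\ge\max\{3/4,\;x^2/4\}$. Hence $P\succeq\frac34I$ and $P\succeq\tau^2H_t^2/(4N)$. The Jacobian is similar to $I-\tau P^{1/2}HP^{1/2}$, so
$$0\preceq\tau H\preceq2P^{-1}\preceq3I,\qquad\tau\|H^{1/2}PH^{1/2}\|\le2 .$$
It follows that $\|H_tH^{1/2}\|^2\le8N/\tau^3$, which gives (7).

Consider Algorithm 1. Given the epoch lengths $k'_1,\dots,k'_S$, the mean of $T_S\cdots T_1$ is $(I-\tau H)^{k'_1+\dots+k'_S}$. Jensen's inequality forces $0\preceq\tau H\preceq2I$.

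With probability at least $1/(mN)$, an epoch has $k'=2$ and $t_1=t$. Its Jacobian is then $I-\tau(2I-\tau H_t)H$. Repeating this event $S$ times shows that this Jacobian has spectral radius at most $\sqrt{mN}$. It has the same eigenvalues as the symmetric operator $I-2\tau H+\tau^2H^{1/2}H_tH^{1/2}$. Therefore $\tau^2\|H^{1/2}H_tH^{1/2}\|\le\sqrt{mN}+3$, which again gives (7).

Finally, (3) gives $\|H_t-G_t\|=\|H-G\|\le2L$. For $e\in\Omega_t$ we have $G_t\succeq\frac NpJ_e\otimes J_e$, so
$$\tfrac NpH[J_e,J_e]\le\|H^{1/2}G_tH^{1/2}\|\le\sqrt{mN}L^2+2L^2\le3\sqrt{mN}L^2.\qquad∎$$

### A.3 Proof of Theorem 2

We count entries level by level, in the spirit of the covering proofs of restricted isometry (Rudelson and Vershynin, 2008; Haviv and Regev, 2016). Fix $\eta=1/300$. Taking maxima over nonzero feature rows, define
$$\|Z\|_X=\max_{i,j}\Bigl\{\frac{\|U^Tx_i\|}{\|x_i\|},\frac{\|V^Ty_j\|}{\|y_j\|}\Bigr\}\le\|Z\|_F .$$

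**Lemma 4 (Counting).** Fix $0<\epsilon\le\delta$ and a deterministic map $\mathcal E$ from matrices to sets of entries. With probability at least $1-d^{-3}$, every $Z$ with $\|Z-Z^*\|_F\le\delta$ has a point $\hat Z$ such that $\|\hat Z-Z\|_X\le\epsilon$ and
$$|\mathcal E(\hat Z)\cap\Omega|\ge(1-\eta)p|\mathcal E(\hat Z)|-Ch\delta^2/\epsilon^2 .$$

*Proof.* Let $g$ be standard Gaussian. By the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986), a Euclidean ball of radius $\delta$ has an $\epsilon$-net in $\|\cdot\|_X$ of log-cardinality at most $C(\delta\,\mathbb E\|g\|_X/\epsilon)^2$. Here $\mathbb E\|g\|_X\le\sqrt r+\sqrt{2\log(2d)}$. A binomial variable of mean $M$ is below $(1-\eta)M-u/(2\eta)$ with probability at most $e^{-u}$. A union bound over the net completes the proof. ∎

We will apply Lemma 4 to $O(\log^2d)$ deterministic choices. These counts use that $r$, $\Gamma$, $L/\sigma_r$ and $1/p$ are at most $d^2$, which follows from $1\le w\le d^2$. Together with (4), all the events hold with probability at least $1-1/d$.

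*Proof of Theorem 2.* Put $\theta=L/\Gamma$. Let $Z$ be critical with $0\preceq H\preceq LI$, and suppose every observed entry has influence at most $\theta^2$. We must show that $E=UV^T-M^*$ vanishes.

Rotate $Z$ to be closest to $Z^*$, which preserves these hypotheses. Set
$$\Delta=Z-Z^*,\quad\Lambda=\Delta_UV^{*T}+U^*\Delta_V^T,\quad B=\Delta_U\Delta_V^T,\quad A=E+\tfrac12\Lambda .$$
Note that $E=\Lambda+B$ and $\Lambda\in\mathbb T$.

**Step 1: reduction to a lower bound.** We test $H$ on $\Delta$, as in Ge et al. (2017). We have $\Delta_UV^T+U\Delta_V^T=E+B$, and criticality gives $\langle E,E+B\rangle_\Omega=0$. By (2),
$$0\le H[\Delta,\Delta]=\|B\|_\Omega^2-3\|E\|_\Omega^2+Q[\Delta,\Delta]=\tfrac32\|\Lambda\|_\Omega^2-2\|A\|_\Omega^2+Q[\Delta,\Delta].\tag{8}$$

Both $Z$ and $Z^*$ are balanced, so $Q[\Delta,\Delta]=\frac14\|\Delta_U^T\Delta_U-\Delta_V^T\Delta_V\|_F^2$. With $Y=ZZ^T-Z^*Z^{*T}$, expansion gives
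$$\|B\|_F^2+Q[\Delta,\Delta]=\tfrac14\|\Delta\Delta^T\|_F^2,\qquad\|Y\|_F^2=4\|E\|_F^2-2\|U^TU^*-V^TV^*\|_F^2 .$$
Lemma 6 of Ge et al. (2017), applied to $Z$ and $Z^*$, states that $\|\Delta\Delta^T\|_F^2\le2\|Y\|_F^2$ and $4(\sqrt2-1)\sigma_r\|\Delta\|_F^2\le\|Y\|_F^2$. Hence $\|B\|_F^2+Q[\Delta,\Delta]\le2\|E\|_F^2$. So the right side of (8), with Frobenius norms in place of $\|\cdot\|_\Omega$, is at most $-\|E\|_F^2$. The same bounds give
$$\|\Lambda\|_F^2\le6\|E\|_F^2,\qquad\|A\|_F^2\le5\|E\|_F^2,\qquad\sigma_r\|\Delta\|_F^2\le3\|E\|_F^2 .$$

It now suffices to prove
$$\|A\|_\Omega^2\ge\tfrac{29}{30}\|A\|_F^2-\tfrac1{30}\sigma_r\|\Delta\|_F^2.\tag{9}$$
Indeed, (4), (8) and (9) give
$$0\le\bigl(-1+0.09+\tfrac13+\tfrac15\bigr)\|E\|_F^2\le-\tfrac13\|E\|_F^2.\tag{10}$$

If $\|\Delta\|_F^2\le c\sigma_r/d^2$, then $\|B\|_F^2$ and $\|B\|_\Omega^2$ are at most $\|\Delta\|_F^4/p\le c\sigma_r\|\Delta\|_F^2$. In this case (9) follows from (4) and $A=\frac32\Lambda+B$.

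Otherwise, choose a power of two $\delta$ with $\delta/2<\|\Delta\|_F\le\delta$. By (3), $\|\Delta\|_F^2\le8rL$, so there are $O(\log d)$ possible values of $\delta$. Since $2E=(E+B)+\Lambda$, the bounds (3) and (4) also give
$$\|E\|_\Omega^2\le2L\delta^2.\tag{11}$$

**Step 2: an observed entry with a large gradient has a large error.** Put
$$\xi_e=\|x_i\|\|y_j\|,\qquad\xi=\max_e\xi_e,\qquad s_e(Z')=\|J_e(Z')\|_F^2/p,\qquad s_e=s_e(Z).$$
The map $J_e$ is linear, and $f_e(Z')=\frac12\langle J_e(Z'),Z'\rangle$. The Cauchy–Schwarz inequality gives
$$\xi_e|\langle J_e(Z'),Z''\rangle|\le p\sqrt{s_e(Z')s_e(Z'')},\qquad ps_e(Z')\le2\xi_e^2\|Z'\|_X^2.\tag{12}$$
Incoherence and the sample size give
$$s_e(Z^*)\le s^*:=2\mu_0\mu_1rn\sigma_1/w\le\theta^3/(32L^2).$$
As a function of $Z$,
$$A=UV^T+\tfrac12(UV^{*T}+U^*V^T)-2M^*.\tag{13}$$
By (12), both $\xi_e|A_e-f_e|/p$ and $\xi_e|E_e-f_e|/p$ are therefore at most $\frac12\sqrt{s^*s_e}+s^*$.

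The direction $\dot Z=J_e(Z)$ has $\dot U\dot V^T=f_e\,x_iy_j^T$. For $e\in\Omega$, the influence hypothesis, (2) and (3) thus give
$$\theta^2\ge s_e^2-2L\xi_e|f_e|/p .$$
If also $s_e>2\theta$, then $\xi_e|f_e|/p\ge3s_e^2/(8L)$, while $\frac12\sqrt{s^*s_e}+s^*\le s_e^2/(8L)$. Hence
$$\xi_e\min\{|A_e|,|E_e|\}\ge ps_e^2/(4L)\qquad(e\in\Omega,\ s_e>2\theta).\tag{14}$$
Squaring, summing and using (11), we obtain
$$\sum_{e\in\Omega,\ s_e>2\theta}s_e\le(2\theta)^{-3}\sum_{e\in\Omega,\ s_e>2\theta}s_e^4\le4\Gamma^3\xi^2\delta^2/p.\tag{15}$$

**Step 3: heavy rows and columns carry little of $A$.** For each $\rho=9\theta\,2^k$ with $k\ge0$, put $\epsilon^2=p\rho/(8\xi^2)$. By (12), moving a distance $\epsilon$ in $\|\cdot\|_X$ changes $\sqrt{s_e}$ by at most $\sqrt\rho/2$. If $\epsilon>\delta$, comparison with $Z^*$ shows that no entry has $s_e\ge3\rho$.

For the remaining $O(\log d)$ values of $\rho$, apply Lemma 4 with $\mathcal E(\hat Z)=\{e:s_e(\hat Z)\ge\rho\}$. This set contains $\{s_e\ge3\rho\}$ and is contained in $\{s_e\ge\rho/4\}$. As $\rho/4>2\theta$, (15) bounds the size of its observed part, and we get
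$$p\,|\{e:s_e\ge3\rho\}|\le C\Gamma^3\xi^2\delta^2/(p\rho).$$
Sum over $\rho$ and use $\xi^2/p\le\mu_1^2n_1n_2/w$. The result is a bound over all entries, observed or not:
$$\sum_{e:\,s_e\ge27\theta}ps_e\le C\Gamma^3\mu_1^2n_1n_2\,\delta^2\log d/w.\tag{16}$$

Call row $i$ *heavy* if $\|U^Tx_i\|^2\ge54p\theta d_2/n_2$, and define heavy columns symmetrically. The columns with $\|y_j\|^2\ge n_2/(2d_2)$ carry at least half of $\sum_j\|y_j\|^2=n_2$. They meet a heavy row only in entries with $s_e\ge27\theta$. Hence (16) gives
$$\sum_{i\text{ heavy}}\|U^Tx_i\|^2\le C\Gamma^3\mu_1^2n\,\delta^2\log d/w .$$
In a heavy row, $\|U^{*T}x_i\|\le\|U^Tx_i\|$ because $s^*\le\theta$. So (3) and (13) give $\|A^Tx_i\|\le4\sqrt L\|U^Tx_i\|$. The same argument applies to columns.

Call an entry *light* if neither its row nor its column is heavy. Since $w\ge C_2\Gamma^4\mu_1n\log d$ and $\Gamma\ge\mu_1L/\sigma_r$, we have shown that
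$$\sum_{e\text{ light}}A_e^2\ge\|A\|_F^2-C\sigma_r\delta^2/C_2.\tag{17}$$

**Step 4: the sample sees the light entries.** Put
$$\theta_1=108\mu_1\theta,\qquad\theta_2=4\sqrt{L\theta_1}\ge4\theta_1,\qquad\lambda_k=(1-\eta)^k\delta\sqrt{p\theta_2}.$$
A light entry has $s_e\le\theta_1$, so $\xi_e|A_e|\le2p\theta_1$ by (12) and (13). It also has $|A_e|\le\lambda_0$, because $A_e=\langle J_e(\frac12Z+Z^*),\Delta\rangle$.

Let $k_0=O(\log d)$ be the least integer with $(1-\eta)^{2k_0}\le1/w$. For $\lambda=\lambda_k$ with $k<k_0$, apply Lemma 4 with
$$\epsilon=\frac{\eta\lambda}{4\sqrt{p\theta_2}},\qquad\mathcal E(\hat Z)=\{e:\ \xi_e\lambda\le2p\theta_1,\ |A_e(\hat Z)|\ge(1-\eta)\lambda\},$$
where $A(\hat Z)$ is given by (13). Write $Z'=\hat Z-Z$. If $\xi_e\lambda\le2p\theta_1$ and $s_e\le\theta_2$, then (12) gives
$$|A_e(\hat Z)-A_e|=\bigl|\langle J_e(Z+\tfrac12Z^*),Z'\rangle+f_e(Z')\bigr|\le3\sqrt{p\theta_2}\,\epsilon+\xi_e\epsilon^2\le\eta\lambda.\tag{18}$$
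Thus $\mathcal E(\hat Z)$ contains every light entry with $|A_e|\ge\lambda$.

Conversely, every $e\in\mathcal E(\hat Z)\cap\Omega$ has $|A_e|\ge(1-2\eta)\lambda$. If $s_e\le\theta_2$, this follows from (18). If $s_e>\theta_2$, then (14) gives $\xi_e|A_e|\ge4p\theta_1\ge\xi_e\lambda$. Therefore
$$|\{e\in\Omega:|A_e|\ge(1-2\eta)\lambda\}|\ge(1-\eta)p\,|\{e\text{ light}:|A_e|\ge\lambda\}|-Chp\theta_2\delta^2/\lambda^2 .$$

Multiply by $(\lambda_k^2-\lambda_{k+1}^2)/p$ and sum over $k<k_0$. For $x\ge0$, the sum of $\lambda_k^2-\lambda_{k+1}^2$ over those $k<k_0$ with $\lambda_k\le x$ is at most $x^2$. If $x\le\lambda_0$, it is at least $(1-\eta)^2x^2-\lambda_{k_0}^2$. Since $d_1d_2\lambda_{k_0}^2\le\theta_2\delta^2$, we obtain
$$\|A\|_\Omega^2\ge(1-7\eta)\sum_{e\text{ light}}A_e^2-Ch\theta_2\delta^2\log d .$$
Here $h\theta_2\log d\le42\sigma_r/\sqrt{C_1}$. With (17), this proves (9) for large $C_1$ and $C_2$. ∎

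*Remark 1 (Noise).* Suppose an arbitrary matrix $\Xi$ is added to the observations, and put $\mathcal N=p^{-1}\sum_{(i,j)\in\Omega}\Xi_{ij}x_iy_j^T$. Then $R$ becomes $\mathcal AE-\mathcal N$. Lemma 3 and the proof of (9) are unchanged, while (8) gains the term $\langle\mathcal N,4E+2B\rangle\le6\sqrt{2r}\,\|\mathcal N\|\|E\|_F$. By (10), every critical point that is stable in either sense of Lemma 3 satisfies $\|UV^T-M^*\|_F\le26\sqrt r\,\|\mathcal N\|$.

### A.4 Proof of Theorem 3

In this instance $\|Y\|_\Omega^2=\sum_{k,l}\omega_{kl}Y(k,l)^2$, where $\omega_{kl}$ is the number of samples in block $(k,l)$ divided by its mean. Weighted problems of this kind can have spurious minima (Srebro and Jaakkola, 2003). We need one that is flat.

**An unobserved rectangle.** By the Chernoff bound, with probability $1-o(1)$ all weights involving a large group lie in $[\frac12,\frac32]$.

Let $\pi=w/(4q^2)$ be the mean number of samples between two small groups. Put $\zeta=q\pi$ and $\nu=\lfloor\log\zeta/(8\pi)\rfloor$. The range of $w$ ensures $\nu\ge1$, so $\frac1{16}\log\zeta\le\nu\pi\le\frac18\log\zeta$.

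Fix a set $\mathcal T_0$ of $2\nu$ small column groups. Independently, each small row group shares no sample with $\mathcal T_0$ with probability at least $e^{-4\nu\pi}\ge\zeta^{-1/2}$. We have $q\zeta^{-1/2}\to\infty$ and $\nu=o(q\zeta^{-1/2})$. So with probability $1-o(1)$ there are $2\nu$ such row groups. Let $\mathcal S_0$ consist of the first $2\nu$.

The number $X$ of samples between a small row group and $\mathcal T_0$ is binomial with mean at most $\frac14\log\zeta$. Hence
$$\mathbb E[X\,1\{X>5\log\zeta\}]\le\zeta^{-5/2}\,\mathbb Ee^X\le\zeta^{-2}.$$
Delete from $\mathcal T_0$ every group that shares a sample with a small row group having $X>5\log\zeta$. The expected number deleted is at most $q/\zeta^2=o(\nu)$. Conditionally on the samples in $\mathcal T_0$, the same pruning applies to $\mathcal S_0$.

By Markov's inequality, with probability $1-o(1)$ we obtain sets $\mathcal S,\mathcal T$ of size $\nu$ such that $\omega=0$ on $\mathcal S\times\mathcal T$ and
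$$\max_k\frac1\nu\sum_{l\in\mathcal T}\omega_{kl}\le80,\qquad\max_l\frac1\nu\sum_{k\in\mathcal S}\omega_{kl}\le80.\tag{19}$$

**The local minimizer.** Let $u_k,v_l\in\mathbb R^2$ denote the rows of $U,V$. Define $\bar Z$ by
$$u_a=v_a=(\sqrt\kappa,0),\qquad u_k=v_l=(0,2/\sqrt\nu)\quad(k\in\mathcal S,\ l\in\mathcal T),$$
with all other rows zero. It is balanced, and $2F(\bar Z)=\omega_{bb}>0$.

At $\bar Z$, both $\sum_{l\ne b}\omega_{bl}v_lv_l^T$ and $\sum_{k\ne b}\omega_{kb}u_ku_k^T$ are at least $2I\succ\omega_{bb}I$. Keeping only row $b$ and column $b$ of the loss, we get, near $\bar Z$,
$$2F\ge\omega_{bb}\bigl[(\langle u_b,v_b\rangle-1)^2+\|u_b\|^2+\|v_b\|^2\bigr]\ge\omega_{bb}.$$
Thus $\bar Z$ is a spurious local minimizer.

**Flatness.** In (2), the coordinates $\dot u_{a1},\dot v_{a1}$ decouple from the others and contribute
$$\kappa\omega_{aa}(\dot u_{a1}+\dot v_{a1})^2+\kappa(\dot u_{a1}-\dot v_{a1})^2 .$$
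This form has norm at least $2\kappa$. It is also the restriction of $\nabla^2F(Z^*)$ to those coordinates.

For a unit $\dot Z$ in the other coordinates, $\sqrt{(G+Q)[\dot Z,\dot Z]}$ is a seminorm in $Z$. The rows $u_a,v_a$ contribute at most $\sqrt{1.5\kappa}$ to it. By (19), the remaining rows contribute at most $\sqrt{640+8}<26$. As $\|R\|=\omega_{bb}\le1.5$,
$$H[\dot Z,\dot Z]\le(\sqrt{1.5\kappa}+26)^2+1.5<2\kappa .$$
Hence $\|\nabla^2F(\bar Z)\|\le\|\nabla^2F(Z^*)\|$.

**(a)** Every eigenvalue $x$ of $\tau H$ lies in $[0,2)$. By (1), condition (5) reads $1>x/2$ for $K=1$, and $2-x>x(2-x)^2/2$ for $K=2$. Both hold, so Lemma 2 applies.

**(b)** Consider the coordinates $\dot u_{k2}$ with $k\notin\mathcal S$ small, and $\dot v_{l2}$ with $l\notin\mathcal T$ small. Each is a common eigenvector of the $H_t$. Its eigenvalues are nonnegative, with mean $\beta\le\|H\|\le5\kappa$. By independence of the batches drawn, the computation in (6) gives $\mathbb E|P_k-k|\le k/3$ on that coordinate. Hence $\mathbb E|1-\tau\beta P_k|\le1$, and the product over epochs also has expected modulus at most one.

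The other coordinates span a common invariant subspace. On it, $G_t$ involves only blocks with a large index, whose batch weights are at most $1.01$ by (4). Thus $\|H_t\|\le5\kappa$ there, and (5) holds. Taking $g=Hz$ in (5) shows that a linearized epoch does not increase $H[z,z]$. Each epoch therefore moves $z$ by at most a constant times its initial norm. Combining the two subspaces gives $\mathbb E\|T_S\cdots T_1\|=O(S)$. ∎
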